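# A Flexible Stochastic Multi-Agent Method With the Optimal Rate on Every Schedule Under Mean-Square Smoothness

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Flexible stochastic ADMM allows agents to skip iterations, but its convergence theorem requires every agent to update within a fixed period and to compute a full gradient in every stage. We remove both requirements and determine the best possible rate. The objective is a nonconvex, mean-square smooth finite sum plus a convex regularizer. An arbitrary schedule, independent of the random samples, specifies how many component gradients each agent may evaluate in each iteration; an active agent may evaluate at least ten. To the first $R$ iterations we associate an explicit capacity $\mathcal C_R$. After one initial pass over the data, our method attains expected squared KKT residual $O(L\Delta/\mathcal C_R)$ without knowing the future schedule. Here $L$ is the smoothness constant and $\Delta$ is the initial gap. Conversely, on every schedule and in sufficiently high dimension, every randomized first-order method has worst-case squared residual $\Omega(L\Delta/\mathcal C_R)$, even if it knows the schedule. The two bounds differ by an absolute constant.

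**INDEX TERMS** Distributed optimization, ADMM, variance reduction, flexibility, lower bounds.

## I. INTRODUCTION

Training a model often amounts to minimizing a nonconvex sum of $N$ losses. Variance reduction, as in SVRG [2], lowers the cost by correcting a full gradient with sampled gradient differences. Recursive and nested estimators [3]–[5] bring the cost of reaching gradient norm $\varepsilon$ down to $O(N+\sqrt N L\Delta/\varepsilon^2)$ evaluations. This is optimal under mean-square smoothness [3], [5], and also under individual smoothness [6]. These methods assume that any data point can be examined at any time.

When the data belong to several agents, that assumption fails. Hong, Luo and Razaviyayn [7] analyzed a deterministic nonconvex ADMM in which each agent updates at least once every $T$ iterations. Variance-reduced ADMM with unrestricted data access was studied in [8]. Wu, Wang and Shi [1] combined periodic participation, SVRG and Hessian approximations in Flex-SADMM. Their Theorem 1 gives an $O(1/S)$ rate for the KKT residual after $S$ stages, each of which starts with a full gradient at every agent. We read this rate as a bound on the squared residual, since their proof estimates squared quantities.

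Several works allow less regular participation. The delay-adaptive method of [9] uses exact local gradients and limits its steps according to the age of the oldest one. The federated methods of [10]–[12] assume bounded gradient noise and have guarantees in terms of maximal or averaged delays. Two works on optimal time complexity are closest to our aim. Freya PAGE [13] treats finite sums when every worker can access all the data. Tyurin [14] treats arbitrary time-varying speeds, including private objectives, for a bounded-variance stochastic oracle.

These results do not determine what can be achieved with private finite datasets under a given sequence of active agents and batch sizes. To our knowledge, this question has remained open. Our contributions are the following.

- We define the capacity $\mathcal C_R$ of a schedule. Under mean-square smoothness, we give an online method with expected squared KKT residual $O(L\Delta/\mathcal C_R)$ after one initial pass. The schedule must be independent of the samples, and its positive budgets must be at least ten. No bound on the delays is needed.
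- We prove a matching lower bound for each individual schedule. It holds for the same function class, in high dimension, against all randomized first-order methods. No logarithmic factor is lost.
- The schedules of [1] have $\mathcal C_R\ge S$, so we recover their rate under a weaker smoothness assumption. With $K$ agents, the capacity can exceed the number of complete participation cycles by a factor of order $\sqrt K$. We also compute it, up to constants, for all periodic schedules in which each agent has its own period and batch size.

The method builds on nested variance reduction [4] and error feedback [15]. Its analysis uses a discrete form of an inequality of Dorronsoro [16] and Jones [17]. The lower bound uses hidden chains [18], gives links to components that are not being queried as in [19], and spreads a hidden direction over many components as in [20].

## II. THE PROPOSED ALGORITHM

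Consider the consensus problem of [1],

$$
\min_{x_0,\dots,x_K\in\mathbb R^d}\ \sum_{k=1}^K f_k(x_k)+g(x_0)\quad\text{s.t. } x_k=x_0,\qquad f_k=\frac1{N_k}\sum_{i=1}^{N_k}f_{k,i}. \tag{1}
$$

Write $f=\sum_k f_k$ and $F=f+g$, and let $x^0$ be the starting point.

**Assumption 1.** The function $g$ is proper, closed and convex, and $F(x^0)-\inf F\le\Delta$. The components are differentiable. For known $L>0$ and known weights $p_k>0$ with $\sum_kp_k=1$,

$$
\sum_{k=1}^K\frac1{p_kN_k}\sum_{i=1}^{N_k}\|\nabla f_{k,i}(x)-\nabla f_{k,i}(x')\|^2\le L^2\|x-x'\|^2\quad\text{for all }x,x'. \tag{2}
$$

By Cauchy–Schwarz, $\nabla f$ is $L$-Lipschitz. If the components of agent $k$ are $L_k$-smooth, as in [1], then (2) holds with $L=\sum_kL_k$ and $p_k=L_k/L$.

A *schedule* is a fixed array of nonnegative integers $b_{k,t}$. In iteration $t=1,2,\dots$, agent $k$ may evaluate $b_{k,t}$ gradients of its own components. The indices and points are chosen using the answers from earlier iterations. The agent is *active* if $b_{k,t}>0$ and *silent* otherwise. A server, which handles $g$, collects the answers after each iteration.

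Our outputs have $x_k=x_0=x$, so the consensus residual is zero. We measure the remaining KKT conditions by

$$
\mathcal K(x,\lambda)=\sum_k\|\nabla f_k(x)+\lambda_k\|^2+\Big\|\nabla f(x)+\sum_k\lambda_k\Big\|^2+\operatorname{dist}\Big(\sum_k\lambda_k,\partial g(x)\Big)^2. \tag{3}
$$

This controls all the residuals in [1, Theorem 1]. Also, $\operatorname{dist}(-\nabla f(x),\partial g(x))^2\le2\mathcal K(x,\lambda)$.

Three problems must be solved. The server must decide when to move, the agents must reduce variance with irregular budgets, and the errors of stale gradients must not accumulate. We treat them in turn.

### A. PACING STRATEGY

Let $t_0$ be the first iteration by whose end every agent $k$ has received a total budget of at least $N_k$. We assume $t_0<\infty$.

For $t<t'$, let $n_k=\sum_{t<q<t'}b_{k,q}$ be the budget strictly between these iterations. Define the *effective sample size* $\nu(t,t')\in[1,\infty]$ by

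$$
\frac1{\nu(t,t')}=\max\Big\{\sum_{k:\,n_k=0}p_k,\ \max_{k:\,0<n_k<N_k}\frac{p_k}{n_k}\Big\}, \tag{4}
$$

where empty sums and maxima are zero. Thus $\nu(t,t+1)=1$, and $\nu=\infty$ exactly when every agent can read all its data. For $R\ge t_0$, the *capacity* is the shortest-path value

$$
\mathcal C_R=\min_{m\ge1}\ \min_{t_0<t_1<\dots<t_m=R+1}\ \sum_{j=1}^m\sqrt{\nu(t_{j-1},t_j)}. \tag{5}
$$

The server takes *step* $s$, which produces $x^{s+1}$, at the end of iteration $\tau_s$. Set $\tau_0=t_0$ and

$$
\tau_s=\min\{t>\tau_{s-1}:\ \nu(\tau_{s-r},t+1)\ge r^2\ \text{ for } r=1,\dots,s\}. \tag{6}
$$

This rule uses only past and current budgets. For $s\ge1$, *period* $s$ consists of the iterations in $(\tau_{s-1},\tau_s]$. The current point during this period is $x^s$.

### B. VARIANCE REDUCTION SCHEME

Put $x^s=x^0$ for $s<0$, and write

$$
y_{k,i}(s)=\nabla f_{k,i}(x^s),\qquad Y_k(s)=\nabla f_k(x^s).
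$$

Fix an agent $k$. Let $r_k$ be the least power of two with $p_kr_k^2>1$, so that $p_kr_k^2\le4$. Let $J\ge0$ be the least integer with $4^J\ge N_k$, and put $h_j=64\cdot2^jr_k$. We suppress the dependence of $J$ and $h_j$ on $k$.

For a sequence $y$ and $s\in[mh_j,(m+1)h_j)$, let $P_jy(s)$ be the value at $s$ of the affine function that agrees with $y$ at the *nodes* $(m-2)h_j$ and $(m-1)h_j$. Then

$$
Y_k=P_JY_k+\sum_{j=0}^{J-1}(P_j-P_{j+1})Y_k+(Y_k-P_0Y_k). \tag{7}
$$

Every term after the first vanishes on affine sequences. This property will let us sum the variances of all levels without a factor $J$.

The agent prepares these terms through background jobs. For $0\le j\le J$ and $m\ge2$, job $(j,m)$ is released at the start of period $(m-1)h_j$ and is due at the end of period $mh_j-1$. It serves the block $[mh_j,(m+1)h_j)$.

- If $j<J$, the job draws $4^j$ independent uniform indices. It evaluates their gradients at the at most four nodes used by $P_j$ and $P_{j+1}$ on this block.
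- If $j=J$, the job evaluates all $N_k$ gradients at the two nodes used by $P_J$ on this block.

All the required iterates exist when the job is released, and the job costs at most $4^{j+1}$ evaluations. No job is needed for $m\le1$, because the nodes are then nonpositive: the differences in (7) are zero and the top term is $Y_k(0)$.

At its first active iteration in period $s$, the agent draws a fresh uniform index $i'$ and reports

$$
\hat y_k(s)=P_JY_k(s)+\sum_{j=0}^{J-1}4^{-j}\sum_{i\in\mathcal S_j}(P_j-P_{j+1})y_{k,i}(s)+y_{k,i'}(s)-P_0y_{k,i'}(s). \tag{8}
$$

Here $\mathcal S_j$ is the sample of the level-$j$ job serving $s$, and is empty if no job is needed. The report takes three new evaluations. The initial gradient $\hat y_k(0)=Y_k(0)$ counts as a report in period $0$.

### C. DELAY CORRECTION AND THE COMPLETE METHOD

Let $a<a'$ be consecutive periods in which agent $k$ reports. Call $I=[a,a')$ a *gap*, and put $I^+=[a',2a'-a)$. When it reports in period $a'$, the agent also draws a uniform component $i$ and an independent uniform integer $q\in I$, and sends

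$$
c_{k,I}=y_{k,i}(q)-y_{k,i}(a). \tag{9}
$$

This takes two evaluations. It estimates the average error caused by the stale gradient during $I$, and the server compensates for that error during $I^+$. With $a_k(s)\le s$ denoting the latest report period, set

$$
\lambda_k^s=-\hat y_k(a_k(s))-\sum_{I:\,s\in I^+}c_{k,I}, \tag{10}
$$

$$
x^{s+1}=\arg\min_x\Big\{g(x)-\Big\langle\sum_k\lambda_k^s,x\Big\rangle+\frac12\big\langle(\rho\,\mathrm{Id}+B_s)(x-x^s),x-x^s\big\rangle\Big\}. \tag{11}
$$

The optional Hessian approximation $B_s$ is any symmetric matrix determined by the past with $0\preceq B_s\preceq\rho\,\mathrm{Id}$.

**Algorithm 1**

1. During iterations $1,\dots,t_0$, compute every $Y_k(0)$. Then take step $0$ by (10)–(11).
2. In each iteration of period $s=1,2,\dots$, every active agent does the following.
   - If it has not yet reported in this period, it sends (8) and (9).
   - It spends its remaining budget on released, unfinished jobs, lowest level first.
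3. At the end of iteration $\tau_s$, the server takes step $s$ by (10)–(11).
4. When stopped, return $(\hat x,\hat\lambda)=(x^{s+1},\lambda^s)$ for a uniformly random completed step $s$.

*Remark:* With $B_s=0$, (11) is the $x_0$-update of consensus ADMM with all local copies set to $x^s$. Algorithm 1 is therefore a different method from Flex-SADMM for the same problem. Each report consists of two vectors, and the server retains past iterates.

## III. CONVERGENCE ANALYSIS

Throughout, $C$ denotes an absolute constant that may change from line to line. For the upper bound, suppose that Assumption 1 holds and that every positive budget is at least ten. Fix $R\ge t_0$, and let $M$ be the number of steps completed by the end of iteration $R$. The first lemma shows that the pacing rule is fast enough and that the method can be carried out.

**Lemma 1.**

(i) $M\ge\mathcal C_R$.

(ii) The agents that are silent throughout $r$ given consecutive completed periods have total weight at most $r^{-2}$.

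(iii) Every job is finished when it is due.

*Proof:* See Appendix A.

Next we measure how far a sequence is from being affine. For $y:\mathbb Z\to\mathbb R^d$, define

$$
\beta_y(l,h)=\max_{l\le s\le l+h}\|y(s)-A(s)\|,
$$

where $A$ is the affine function that agrees with $y$ at $l$ and $l+h$. The following is a discrete version of the estimates in [16], [17].

**Lemma 2.** If $y$ has finitely many nonzero increments, then

$$
\sum_{j\ge1}4^{-j}\sum_{l\in\mathbb Z}\beta_y(l,2^j)^2\le4\sum_s\|y(s+1)-y(s)\|^2. \tag{12}
$$

*Proof:* See Appendix B.

For the analysis, extend $y_{k,i}$ and $Y_k$ as constants beyond $s=M-1$. Put $v_s=x^{s+1}-x^s$ and

$$
E_k=\frac1{p_kN_k}\sum_i\sum_s\|y_{k,i}(s+1)-y_{k,i}(s)\|^2 .
$$

By (2),

$$
\sum_kE_k\le L^2\sum_{s=0}^{M-1}\|v_s\|^2. \tag{13}
$$

For a gap $I=[a,a')$, let $\bar c_{k,I}=|I|^{-1}\sum_{q\in I}(Y_k(q)-Y_k(a))$. The error $-\lambda_k^s-Y_k(s)$ is the sum of a sampling error $Z_{k,s}$ and a delay error $D_{k,s}$, where

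$$
\begin{aligned}
Z_{k,s}&=\hat y_k(a_k(s))-Y_k(a_k(s))+\sum_{I:\,s\in I^+}(c_{k,I}-\bar c_{k,I}),\\
D_{k,s}&=Y_k(a_k(s))-Y_k(s)+\sum_{I:\,s\in I^+}\bar c_{k,I}.
\end{aligned}
$$

Lemma 2 controls the first directly and the second by duality.

**Lemma 3.** For every set $\mathcal A$ of agents,

$$
\mathbb E\sum_{s=0}^{M-1}\Big\|\sum_{k\in\mathcal A}Z_{k,s}\Big\|^2\le C\sum_{k\in\mathcal A}\mathbb E E_k .
$$

*Proof:* See Appendix C.

**Lemma 4.** For every set $\mathcal A$ of agents and every outcome of the samples,

$$
\sum_{s=0}^{M-1}\Big\|\sum_{k\in\mathcal A}D_{k,s}\Big\|^2\le C\sum_{k\in\mathcal A}E_k .
$$

*Proof:* See Appendix D.

Thus the total error is of the same order as the error from using gradients that are one step old. This gives the main result.

**Theorem 1.** There is an absolute constant $C_0$ with the following property. Let Assumption 1 hold, let $\rho\ge C_0L$, and fix any schedule whose positive budgets are at least ten. After any $R\ge t_0$ iterations, Algorithm 1 satisfies

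$$
\mathbb E\,\mathcal K(\hat x,\hat\lambda)\le\frac{10\rho\Delta}{\mathcal C_R}. \tag{14}
$$

If every agent is active infinitely often, then almost surely $\mathcal K(x^{s+1},\lambda^s)\to0$, and every limit point of $(x^{s+1},\lambda^s)$ is a KKT point of (1).

*Proof:* See Appendix E.

We do not claim that the whole sequence has a single limit. That is asserted in [1], but the argument there shows only that successive differences vanish.

With $\rho=C_0L$, the bound (14) is optimal on every schedule.

**Theorem 2.** There is an absolute constant $c>0$ with the following property. Fix the sizes $N_k$, the weights $p_k$, numbers $L,\Delta>0$, any schedule, and $R\ge t_0$. There is a dimension $d$ such that, for every randomized algorithm respecting the schedule, some instance satisfying Assumption 1 with $g=0$ and $x^0=0$ has

$$
\mathbb P\Big(\|\nabla f(\hat x)\|^2\ge\frac{cL\Delta}{\mathcal C_R}\Big)\ge\frac12, \tag{15}
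$$

where $\hat x$ is the output after $R$ iterations. The algorithm may know the entire schedule and may receive function values along with gradients.

*Proof:* See Appendix F.

Since $\|\nabla f(x)\|^2\le2\mathcal K(x,\lambda)$ when $g=0$, the optimal dimension-free bound on $\mathbb E\mathcal K$ is $\Theta(L\Delta/\mathcal C_R)$ for every schedule covered by Theorem 1.

## IV. EXAMPLES OF SCHEDULES

We now evaluate the capacity in several cases. All positive budgets are taken to be at least ten.

### A. THE IMPACT OF FULL GRADIENTS

Suppose $(t_0,R]$ contains $S-1$ disjoint intervals, in each of which every agent can read all its data. A partition of finite cost in (5) must have a cut point in each interval. Hence $\mathcal C_R\ge S$.

This covers $S$ stages of Flex-SADMM, after rounding any smaller positive budget up to ten. In [1] the server may also skip iterations. We then merge the iterations between its consecutive updates, which preserves the count because it updates in every stage. Theorem 1 gives $O(L\Delta/S)$, with no dependence on the stage length or the batch sizes.

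### B. THE IMPACT OF BATCH SIZES AND PERIODS

Repeated full gradients are not needed.

**Corollary 1.** Suppose agent $k$ is active at least once in every $T_k$ consecutive iterations, with budget at least $b_k$ whenever it is active. Put

$$
\Lambda=\max\Big\{\max_{r\in\mathbb N}\ r\Big(\sum_{k:\,T_k\ge r}p_k\Big)^{1/2},\ \max_k\frac{T_k\sqrt{p_kN_k}}{b_k}\Big\}.
$$

(i) We have $\mathcal C_R\ge(R+1-t_0)/(2\Lambda)$. Under Assumption 1, $t_0+O(\Lambda L\Delta/\varepsilon^2)$ iterations therefore suffice for $\mathbb E\mathcal K\le\varepsilon^2$.

(ii) If the periods and budgets are exactly $T_k$ and $b_k$, then $\limsup_{R\to\infty}\mathcal C_R/R\le3/\Lambda$.

(iii) If (2) is replaced by $L_k$-smoothness of the components of agent $k$, then weights computed from $L_k,T_k,b_k,N_k$ give the iteration bound

$$
t_0+O\bigg(\Big[\sum_kL_kT_k+\Big(\sum_k\frac{L_k^2T_k^2N_k}{b_k^2}\Big)^{1/2}\Big]\frac{\Delta}{\varepsilon^2}\bigg).
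$$

*Proof:* See Appendix G.

For $p_k=1/K$, $N_k=N/K$, exact period $T$ and budget $b$, we get $\Lambda=T\max\{1,\sqrt N/(Kb)\}$. When $Kb\le\sqrt N$, the method uses $O(N+\sqrt NL\Delta/\varepsilon^2)$ evaluations, which matches the optimal count with unrestricted data access.

### C. THE IMPACT OF AVAILABLE AGENTS

Let $K\ge2$ and $p_k=1/K$, and divide time into blocks of $T$ iterations. In each block one agent is silent, with different agents silent in consecutive blocks. Every other agent $k$ has budget at least $N_k$ in every iteration.

There are only $O(1+R/T)$ complete participation cycles, and the oldest gradient has average age of order $T$. However, a nonempty interval has finite $\nu$ only if it lies in one block, and then $\nu=K$. Hence

$$
\mathcal C_R\ge(R+1-t_0)\min\Big\{1,\frac{\sqrt K}{T+1}\Big\}.
$$

For $T$ of order $\sqrt K$, Algorithm 1 has the same order of convergence as with full participation. This gains a factor of order $\sqrt K$ over a bound that counts cycles.

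## V. CONCLUSION

For mean-square smooth nonconvex consensus problems, the capacity (5) determines the optimal dimension-free rate on every fixed schedule whose positive budgets are at least ten. One online method attains this rate without bounded delays or synchronized full gradients after the initial pass. We have not optimized the constants.

The lower bound concerns the class (2). Under separate smoothness bounds for each agent, the upper bounds remain valid, but we do not determine the optimal rate on every schedule. Schedules that react to the samples are also outside our analysis.

## APPENDIX

### A. PROOF OF LEMMA 1

(i) Let $s\ge1$ and $\tau_{s-1}<t\le\tau_s$, where $\tau_s$ may be infinite. We claim that $\nu(\tau_{s-r},t)\le r^2$ for some $1\le r\le s$. If $t=\tau_{s-1}+1$, take $r=1$. Otherwise the test (6) failed at iteration $t-1$, which supplies $r$.

Apply the claim with $s=M$ and $t=R+1$. Then apply it with $s=M-r$ and $t=\tau_{M-r}$, and continue until $\tau_0$ is reached. The resulting partition has cost at most the sum of the chosen values of $r$, which is $M$.

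(ii) By (6), any $r$ consecutive completed periods have effective sample size at least $r^2$. Now use (4).

(iii) Fix $k$ and $j\le J$, and consider $r=2^jr_k$ consecutive completed periods. Since $p_kr^2>4^j\ge1$, the agent is not silent throughout them. By (4), its budget is at least $\min\{N_k,p_kr^2\}\ge4^{j-1}$. Its budget in $h_j=64r$ periods is therefore at least $16\cdot4^j$. Reports use at most five evaluations per active iteration, so at least $8\cdot4^j$ evaluations remain for jobs.

Suppose a job misses its deadline, and choose one with the earliest deadline. Let its level be $j$. The windows from release to deadline are dyadically nested, so all jobs of level at most $j$ released before its window were finished before that window began. During the window, the entire job budget goes to jobs of level at most $j$ released inside it. Their total cost is at most

$$
\sum_{l=0}^j2^{j-l}4^{l+1}<8\cdot4^j,
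$$

a contradiction. ∎

### B. PROOF OF LEMMA 2

Let $E=\sum_s\|y(s+1)-y(s)\|^2$. Fix a dyadic grid of integer intervals of lengths $1,2,\dots,2^n$. For $Q=[l,l+h]$, write $|Q|=h$ and $e(Q)=\|y(l+h)-y(l)\|^2/h$. For $h\ge2$, put

$$
\delta_Q=y(l)-2y(l+h/2)+y(l+h).
$$

If $Q^-$ and $Q^+$ are the halves of $Q$, the parallelogram identity gives

$$
\|\delta_Q\|^2/|Q|=e(Q^-)+e(Q^+)-e(Q).
$$

Telescoping yields $\sum_Q\|\delta_Q\|^2/|Q|\le E$. Here and below, sums run over grid intervals of length at least two.

Replacing the chord on $Q'$ by the chords on its halves changes the interpolant by at most $\|\delta_{Q'}\|/2$. Thus the deviation of $y$ from its chord on $Q$, at any integer point, is at most $\frac12\sum\|\delta_{Q'}\|$ along one nested chain of intervals $Q'\subseteq Q$. Along this chain, $\sum|Q'|^{1/2}\le4|Q|^{1/2}$. By Cauchy–Schwarz,

$$
\beta_y(l,h)^2\le|Q|^{1/2}\sum_{Q'\subseteq Q}|Q'|^{-1/2}\|\delta_{Q'}\|^2 .
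$$

Divide by $|Q|$ and sum over $Q$. Since $\sum_{Q\supseteq Q'}|Q|^{-1/2}\le4|Q'|^{-1/2}$, the result is at most $4E$.

Finally, average over the $2^n$ translates of the grid. Each interval of length $2^j$ belongs to a fraction $2^{-j}$ of them. This proves (12) for $j\le n$, and we let $n\to\infty$. ∎

### C. PROOF OF LEMMA 3

The periods, report times and order of the random draws depend only on the schedule. Fix $s$. By (7)–(9), $\sum_{k\in\mathcal A}Z_{k,s}$ is a sum of centered terms, one for each draw used at step $s$. Each term depends only on its own draw and on iterates computed before that draw. The terms are therefore martingale differences, and their second moments add. Each second moment is at most that of the uncentered term.

Fix $k$ and put $a=a_k(s)$. By Lemma 1(ii), $s-a<r_k$. Hence $a$ and the nodes used by $P_j$ and $P_{j+1}$ at $a$ all lie in $[s-8h_j,s]$. Each $P_j$ reproduces affine sequences, and its two coefficients have absolute sum at most five. For every sequence $y$, it follows that

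$$
\begin{aligned}
\|(P_j-P_{j+1})y(a)\|&\le10\,\beta_y(s-8h_j,8h_j),\\
\|y(a)-P_0y(a)\|&\le6\,\beta_y(s-8h_0,8h_0).
\end{aligned}
$$

Summed over $s$, the reports of agent $k$ therefore contribute at most

$$
\frac{C}{N_k}\,\mathbb E\sum_i\sum_{j\ge0}4^{-j}\sum_s\beta_{y_{k,i}}(s-8h_j,8h_j)^2\le Ch_0^2p_k\,\mathbb EE_k\le C\,\mathbb EE_k .
$$

Here we used Lemma 2, the fact that $8h_j=2^j\cdot8h_0$ is a power of two, and $p_kr_k^2\le4$.

For a correction with gap $I=[a,a')$, Cauchy–Schwarz gives

$$
\mathbb E\|c_{k,I}\|^2\le\frac{|I|}{N_k}\,\mathbb E\sum_i\sum_{a<l<a'}\|y_{k,i}(l)-y_{k,i}(l-1)\|^2 .
$$

The correction is used in at most $|I|\le r_k$ steps, and the gaps are disjoint. All corrections of agent $k$ thus contribute at most $r_k^2p_k\,\mathbb EE_k\le4\,\mathbb EE_k$. Summing over $k\in\mathcal A$ proves the lemma. ∎

### D. PROOF OF LEMMA 4

Close the last gap of each agent at $M$, so that its gaps partition $[0,M)$. This does not change $D_{k,s}$ for $s<M$. Put $\xi_s=\sum_{k\in\mathcal A}D_{k,s}$ for $0\le s<M$, and $\xi_s=0$ otherwise. Let $\Xi(s)=\sum_{q<s}\xi_q$, and let $\bar\xi_{I^+}$ be the average of $\xi$ over $I^+$. Then

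$$
\begin{aligned}
\sum_s\|\xi_s\|^2&=\sum_{k\in\mathcal A}\ \sum_{I=[a,a')}\ \sum_{q\in I}\langle Y_k(q)-Y_k(a),\ \bar\xi_{I^+}-\xi_q\rangle\\
&=\sum_{k\in\mathcal A}\ \sum_{I=[a,a')}\ \sum_{a<l<a'}\langle Y_k(l)-Y_k(l-1),\ W_{k,l}\rangle,
\end{aligned} \tag{D1}
$$

where

$$
W_{k,l}=\frac{a'-l}{a'-a}\big(\Xi(2a'-a)-\Xi(a')\big)-\big(\Xi(a')-\Xi(l)\big).
$$

This expression vanishes when $\Xi$ is affine, and its coefficients have absolute sum at most four. If $2^{j-1}<|I|\le2^j$, where $j\ge1$, then

$$
\|W_{k,l}\|\le4\,\beta_\Xi(l,2^{j+1}).
$$

Fix $l$ and $j$. An agent with such a gap is silent in at least $2^{j-1}$ consecutive completed periods that include $l$. It is therefore silent in the $\lceil2^{j-2}\rceil$ periods ending at $l$, or in the same number of periods starting at $l$. By Lemma 1(ii), these agents have total weight at most $32\cdot4^{-j}$. Lemma 2 now gives

$$
\sum_{k,l}p_k\|W_{k,l}\|^2\le512\sum_{j\ge1}4^{-j}\sum_l\beta_\Xi(l,2^{j+1})^2\le C\sum_s\|\xi_s\|^2 .
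$$

By Jensen's inequality, $\sum_l\|Y_k(l)-Y_k(l-1)\|^2/p_k\le E_k$. Applying Cauchy–Schwarz to (D1), we obtain

$$
\sum_s\|\xi_s\|^2\le C\Big(\sum_{k\in\mathcal A}E_k\Big)^{1/2}\Big(\sum_s\|\xi_s\|^2\Big)^{1/2},
$$

which proves the lemma. ∎

### E. PROOF OF THEOREM 1

Sums over $s$ run from $0$ to $M-1$. Put

$$
e_{k,s}=\nabla f_k(x^s)+\lambda_k^s,\qquad e_s=\sum_ke_{k,s},\qquad U=\mathbb E\sum_s\|v_s\|^2 .
$$

There are finitely many outcomes, so $U<\infty$. Apply Lemmas 3 and 4 to the set of all agents and to each single agent. By (13), there is an absolute constant $A\ge1$ such that

$$
\mathbb E\sum_s\|e_s\|^2\le A^2L^2U,\qquad\mathbb E\sum_{s,k}\|e_{k,s}\|^2\le A^2L^2U. \tag{E1}
$$

Take $C_0=2A+1$. The optimality condition for (11) is

$$
\sum_k\lambda_k^s-(\rho\,\mathrm{Id}+B_s)v_s\in\partial g(x^{s+1}). \tag{E2}
$$

Convexity of $g$, smoothness of $f$ and $B_s\succeq0$ give

$$
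F(x^{s+1})-F(x^s)\le\langle e_s,v_s\rangle-(\rho-L/2)\|v_s\|^2 .
$$

Sum over $s$, take expectations, and use Cauchy–Schwarz with (E1). This gives $(\rho-L/2-AL)U\le\Delta$, so $U\le2\Delta/\rho$.

By (2) and (E2),

$$
\mathcal K(x^{s+1},\lambda^s)\le2\sum_k\|e_{k,s}\|^2+2\|e_s\|^2+(4L^2+4\rho^2)\|v_s\|^2 .
$$

Since $4(A^2+1)L^2\le\rho^2$, we conclude that

$$
\mathbb E\sum_s\mathcal K(x^{s+1},\lambda^s)\le5\rho^2U\le10\rho\Delta. \tag{E3}
$$

Dividing by $M\ge\mathcal C_R$ proves (14).

If every agent is active infinitely often, then $\nu(t,t')=\infty$ for each fixed $t$ and all large $t'$. Hence every $\tau_s$ is finite. Letting $R\to\infty$ in (E3) shows that the residuals are almost surely summable. The assertion about limit points follows because the gradients are continuous and the graph of $\partial g$ is closed. ∎

### F. PROOF OF THEOREM 2

*Step 1: The partition.* We find $t_0<\dots<t_m=R+1$ and numbers $\ell_j\ge1$ with $\sum_{j=1}^m\ell_j\le16\,\mathcal C_R$, such that each open interval $(t_{j-1},t_j)$ has one of two types:

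- (a) A set $\mathcal A$ of agents is silent, and its total weight satisfies $p(\mathcal A)\ge\ell_j^{-2}$.
- (b) Some agent $k$ has budget $1\le n_k\le N_k/16$, and $n_k/p_k\le\ell_j^2$.

Start with a minimizer in (5), and assign $\ell=\sqrt\nu$ to each interval. If the first term attains the maximum in (4), the interval has type (a).

Otherwise, let agent $k$ attain the maximum. Cut at the iterations where its cumulative budget in the interval first reaches $n_k/16,\dots,15n_k/16$. This produces at most 16 open intervals, each with budget at most $n_k/16$. Give each the same $\ell$. Each has type (b), or type (a) with $\mathcal A=\{k\}$.

*Step 2: The instance.* Let $n$ be a large common multiple of the numbers $16n_k$ occurring in type (b). Draw $u_0,\dots,u_m$ independently and uniformly from $\{\pm n^{-1/2}\}^n$. Write $\operatorname{Av}$ for the average over $(k,i)$ with weights $p_k/N_k$.

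For $j\ge1$, define vectors $w_{j,k,i}\in\mathbb R^n$ as follows, with all unspecified vectors equal to zero.

- In type (a), set $w_{j,k,i}=u_j/p(\mathcal A)$ for $k\in\mathcal A$.
- In type (b), put $G=16n_k$. Split the components of agent $k$ into $G$ groups of size at least $N_k/(2G)$, and split the coordinates into $G$ equal blocks. If $i$ belongs to group $q$, of size $N'$, let $w_{j,k,i}$ be $N_k/(p_kN')$ times the restriction of $u_j$ to block $q$.

In both cases,

$$
\operatorname{Av}w_{j,k,i}=u_j,\qquad\operatorname{Av}\|w_{j,k,i}\|^2\le32\ell_j^2. \tag{F1}
$$

Moreover, the vectors $w_{j,k,i}$ of the components queried during $(t_{j-1},t_j)$ involve at most $n/16$ coordinates of $u_j$.

Choose an agent $k_0$ whose total budget before iteration $t_0$ is less than $N_{k_0}$. Let $\gamma_1,\dots,\gamma_{N_{k_0}}$ be independent standard Gaussian vectors with average $\bar\gamma$. For a large number $\kappa$, set

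$$
w_{0,k_0,i}=6u_0/p_{k_0}+\kappa(\gamma_i-\bar\gamma),
$$

and set $w_{0,k,i}=0$ for $k\ne k_0$. Then $\operatorname{Av}w_{0,k,i}=6u_0$.

Write $x=(z_0,\dots,z_m)$ with $z_j\in\mathbb R^n$, and put

$$
[z]=\sqrt{1+\|z\|^2},\qquad\pi(z)=\frac z{[z]},\qquad\sigma_j=\langle u_j,z_j\rangle-\frac{[z_j]}2 .
$$

Fix a smooth nondecreasing function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Set $\ell_{m+1}=1$ and

$$
\psi_j(\sigma)=\int_0^\sigma\chi(\theta)\,\chi(2\ell_{j+1}+1-\theta)\,d\theta .
$$

This function is nondecreasing, vanishes for $\sigma\le0$, is at most $3\ell_{j+1}$, and has derivative one on $[1,2\ell_{j+1}]$. Define the *links*

$$
\Gamma_{j,k,i}=\chi\Big(\frac{\sigma_{j-1}}{\ell_j}-1\Big)\cdot4\ell_j\Big(1+\Big\langle w_{j,k,i},\pi\Big(\frac{z_j}{4\ell_j}\Big)\Big\rangle\Big),
$$

and let $f_{k,i}=p_k\phi_{k,i}$, where

$$
\phi_{k,i}(x)=\frac{\|z_0\|^2}{2\ell_1}-\langle w_{0,k,i},z_0\rangle+\sum_{j=1}^m\Big(\frac{[z_j]}4-\psi_j(\sigma_j)-\Gamma_{j,k,i}\Big).
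$$

Then $f=\operatorname{Av}\phi_{k,i}$ is given by the same formula with each $w$ replaced by its average.

*Step 3: Gap and smoothness.* The averaged link $j$ takes values in $[0,8\ell_j]$. Hence

$$
f(0)-\inf f\le18\ell_1+\sum_{j=1}^m(3\ell_{j+1}+8\ell_j)\le464\,\mathcal C_R. \tag{F2}
$$

We have $\|\nabla\sigma_j\|\le3/2$, $\|\nabla^2\sigma_j\|\le1/(2[z_j])$ and $[z_j]\ge2\sigma_j$. So the terms other than the links have a block-diagonal Hessian of norm at most $C$.

The first factor of link $j$ is at most one. Its derivatives vanish unless $\sigma_{j-1}\ge\ell_j$, so its gradient and Hessian have norms at most $C/\ell_j$ and $C/\ell_j^2$. For $q=0,1,2$, the $q$th derivative of the second factor has norm at most $C(1+\|w_{j,k,i}\|)\ell_j^{1-q}$. Therefore

$$
\|\nabla^2\Gamma_{j,k,i}\|\le C(1+\|w_{j,k,i}\|)/\ell_j .
$$

Links of the same parity act on disjoint variables. By (F1), $\operatorname{Av}\|\nabla^2\phi_{k,i}(x)v\|^2\le C_1^2\|v\|^2$ for all $x,v$, with $C_1$ absolute. Integrating along segments gives (2) with $L=C_1$.

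*Step 4: If $\|\nabla f(x)\|\le1/20$, then $\sigma_m>0$.* We prove by induction that $\sigma_j>2\ell_{j+1}$. At index $j$, write $u=u_j$ and $z=z_j=\alpha u+z_\perp$, where $z_\perp\perp u$.

For $j=0$, there is $\mu\ge0$ such that

$$
\nabla_zf=\frac z{\ell_1}+\frac\mu2\pi(z)-(6+\mu)u .
$$

The components orthogonal and parallel to $u$ give $\|z_\perp\|\le\ell_1/20$ and $\alpha\ge5.95\,\ell_1$. Thus

$$
\sigma_0\ge\alpha-\tfrac12(1+\alpha+\|z_\perp\|)>2\ell_1 .
$$

For $j\ge1$, the induction hypothesis makes the first factor of link $j$ equal to one. With $\zeta=z/(4\ell_j)$,

$$
\nabla_zf=\Big(\frac14+\frac\mu2\Big)\pi(z)-\mu u-Hu,\qquad H=\frac{\mathrm{Id}}{[\zeta]}-\frac{\zeta\zeta^\top}{[\zeta]^3}\succeq\frac{\mathrm{Id}}{[\zeta]^3}.
$$

Here $\mu\ge\psi_j'(\sigma_j)\ge0$, because the next averaged link, if present, is nondecreasing in $\sigma_j$. Taking the inner product with $u$ gives $\mu/2+[\zeta]^{-3}\le3/10$. Hence $\mu<1$ and $\|\zeta\|>1$, so $\|z\|>4$.

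If $\alpha\le0$, then $Hz=z/[\zeta]^3$ gives

$$
\langle\nabla_zf,z\rangle\ge\frac{\|z\|^2}{4[z]}>\frac{\|z\|}{20},
$$

which is impossible. Thus $\alpha>0$. The component of $\nabla_zf$ orthogonal to $u$ is then $z_\perp$ times a number at least $1/(4[z])$. Consequently $\|z_\perp\|\le[z]/5$, and

$$
\alpha^2\ge\tfrac{24}{25}[z]^2-1\ge0.9\,[z]^2 .
$$

It follows that $\sigma_j\ge0.4\,[z]>1$. Since $\psi_j'(\sigma_j)\le\mu<1$, we must have $\sigma_j>2\ell_{j+1}$.

*Step 5: The output is unlikely to have $\sigma_m>0$.* Treat the output as a query in iteration $t_m=R+1$. Call a query in iteration $t$ *early* if $\sigma_j\ge0$ at its point for some $j$ with $t\le t_j$.

Consider a modified oracle. In iteration $t$, for every $j$ with $t\le t_j$, it deletes $\psi_j(\sigma_j)$ and link $j+1$, whenever these terms exist. The deleted terms vanish near every query that is not early. So if the modified run has no early query, it coincides with the true run, and its output has $\sigma_m<0$.

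Fix $j\ge1$, and condition on all randomness except $u_j$. In the modified run, the answers before iteration $t_j$ depend on $u_j$ only through the vectors $w_{j,k,i}$ queried during $(t_{j-1},t_j)$. Reveal the corresponding coordinates as those queries are made. Any query in an iteration $t\le t_j$ is determined by at most $n/16$ revealed signs, and the remaining signs are independent and uniform.

The revealed coordinates contribute at most $\|z_j\|/4$ to $\langle u_j,z_j\rangle$, whereas $\sigma_j\ge0$ requires $\langle u_j,z_j\rangle>\|z_j\|/2$. By Hoeffding's inequality, this has probability at most $e^{-n/32}$.

For $j=0$, the answers before iteration $t_0$ depend on $u_0$ only through at most $N_{k_0}-1$ of the vectors $w_{0,k_0,i}$. These vectors are exchangeable given $u_0$, so choosing the indices adaptively does not change the law of the observed list. Given $u_0$, a list of $N_{k_0}-1$ of them is either empty or Gaussian, with mean independent of $\kappa$ and covariance $\kappa^2$ times a fixed nonsingular matrix. As $\kappa\to\infty$, its total variation distance from the corresponding centered Gaussian tends to zero. Hence each query in an iteration $t\le t_0$ has $\sigma_0\ge0$ with probability at most $e^{-n/8}+o(1)$.

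The numbers of queries and indices do not depend on $n$ or $\kappa$. Choose first $n$ and then $\kappa$ so large that an early query has probability at most $1/2$. By Step 4 and averaging, some fixed instance has $\|\nabla f(\hat x)\|>1/20$ with probability at least $1/2$.

*Step 6: Scaling.* Replace $f_{k,i}(x)$ by $\eta f_{k,i}(x/\theta)$, where

$$
\eta=\frac{\Delta}{464\,\mathcal C_R},\qquad\theta^2=\frac{C_1\eta}{L}.
$$

By Step 3, Assumption 1 holds. Step 5 is unaffected by this known change of scale, and the squared gradient threshold becomes $\eta L/(400C_1)$. This proves (15). ∎

### G. PROOF OF COROLLARY 1

(i) Consider an open interval $(t,t+r)$. A silent agent has $T_k\ge r$, so the silent agents have total weight at most $\Lambda^2/r^2$. If agent $k$ is active $q\ge1$ times and $n_k<N_k$, then

$$
r\le(q+1)T_k\le2n_kT_k/b_k,
$$

so $r\sqrt{p_k/n_k}\le2\Lambda$. Thus $\sqrt{\nu(t,t+r)}\ge r/(2\Lambda)$. Sum over a partition and apply Theorem 1.

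(ii) Suppose the first term in $\Lambda$ attains the maximum at $r$, and put $\mathcal A=\{k:T_k\ge r\}$. Each agent of $\mathcal A$ is active at most once in $(t,t+r)$. Cut this interval where the cumulative active weight from $\mathcal A$ first reaches $p(\mathcal A)/2$, if it does. Each piece has silent weight at least $p(\mathcal A)/2$. The cost per iteration is at most $2\sqrt{2/p(\mathcal A)}/r\le3/\Lambda$.

Otherwise the second term is strictly larger, and it is attained at some $k$ with $b_k<N_k$. Put $q=\lceil N_k/b_k\rceil-1\ge N_k/(2b_k)$. On $(t,t+qT_k)$ we have $n_k<N_k$, so the cost is at most $\sqrt{N_k/p_k}$. This is at most $2/\Lambda$ per iteration. In both cases, the final shorter interval adds a bounded cost.

(iii) Condition (2) holds for any weights with $L^2=\sum_kL_k^2/p_k$. The product $L\Lambda$ is unchanged when all weights are multiplied by one constant, so we may compute it before normalizing. Put $\Sigma=\sum_kL_kT_k$ and choose

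$$
p_k=\min\Big\{\frac{L_k}{T_k\Sigma},\ \frac{b_k^2}{T_k^2N_k}\Big\}.
$$

Then $\sum_kp_kT_k^2\le1$ and $T_k\sqrt{p_kN_k}\le b_k$, so $\Lambda\le1$. Also,

$$
L^2\le\Sigma^2+\sum_kL_k^2T_k^2N_k/b_k^2 .
$$

Part (i) completes the proof. ∎
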